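# The Breakdown Point of a Topological Filter on Gaussian Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

TopoFilter (Wu et al., 2020) removes label noise by keeping the largest same-label components of a $k$-nearest neighbor graph and then taking a local vote. We ask how much adversarial noise it can absorb on top of random noise. The features are two well-separated isotropic Gaussian clusters of $n$ points each, and $k=\lceil\log^q n\rceil$ for a fixed $q>1$. In every dimension, $O\big(n(\log\log n)^{3/4}/(\log n)^{1/4}\big)$ additional flips invert one round of the filter: it keeps no clean point and almost every corrupted one. As a bound over all dimensions this is tight up to a constant, and it is attained at $d\sim4\log n/\log\log n$. We also give a planar example, with no adversary, which shows that the published minimum-purity guarantee needs an extra assumption.

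## 1 Introduction

A common defense against label noise is to discard the training points whose labels look suspicious. TopoFilter [1] makes this decision from the global shape of the data. It builds a $k$-nearest neighbor (KNN) graph on the features, keeps the largest connected component of each label, and lets the survivors vote on one another. Its guarantees concern labels that are flipped independently of the features. Real annotation errors seldom follow this model exactly, so one would like the guarantees to survive a small fraction of arbitrary errors.

We show that they do not, even when each class is a Gaussian cluster far from the other. The reason is that the mislabeled points of a cluster form a giant component of their own. The filter drops this component only because the clean one is larger. If a few extra flips cut the clean component into pieces, the mislabeled one wins. The vote then confirms the mistake, since the clean points are no longer among the voters.

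In low dimension, thin walls of flipped labels make such cuts. Walls become expensive as the dimension grows, which suggests that a wide feature layer is safe. However, before walls stop working, nearest-neighbor edges begin to pass through a small set of points of atypical norm. We prove that the two effects together cover all dimensions, and we find a dimension in which the filter is most robust, up to a constant factor. Put
$$\lambda=\frac{(\log\log n)^{3/4}}{(\log n)^{1/4}}.$$
For well-separated isotropic Gaussian classes, a constant rate of random noise, and $k=\lceil\log^qn\rceil$ with $q>1$, we establish (1) *inversion*: in every dimension, $C\lambda n$ flips make the filter return only corrupted data; and (2) *optimality*: in a suitable dimension, it withstands every choice of $c\lambda n$ flips.

The same mechanism can act locally without any adversary. This gives a counterexample to the minimum-purity guarantee of [1] under its stated assumptions. As in [1], all our results concern one round of filtering on fixed features.

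**Related works.** Bahri et al. [2] analyze a KNN vote when the corrupted points are arbitrary but well spread out. Koh et al. [3] show experimentally that a few percent of poisoned points defeat several sanitization methods. Other work studies the complexity of computing the best attack on a KNN classifier [4, 5]. None of these papers treats a filter based on components.

The closest geometric result is the separator theorem of Miller et al. [6]: in fixed dimension, KNN graphs have balanced vertex separators of size $O(k^{1/d}n^{1-1/d})$. See [7] for a recent treatment. Dong et al. [8] find sparse hyperplane cuts when neighbors are much closer than typical pairs. For Gaussian samples with $d\gtrsim\log n$, these bounds no longer give a vanishing fraction. That central points become popular neighbors, or hubs, in high dimension is known from [9], and label noise aimed at hubs was studied in [10]. To our knowledge, neither a sublinear separator bound uniform in $d$ nor a matching lower bound was known for Gaussian KNN graphs.

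We borrow several ideas. A factor $\sqrt{\log k}$ in vertex expansion appears in the work of Louis et al. [11] on the Gaussian noise graph. KNN edges have a different law, so we obtain this factor from spherical rearrangement [12]. We also use sprinkling [13], the Maurey–Pisier rotation between two Gaussian vectors [14], and the fingerprint argument of Kleitman and Winston [15].

## 2 Method

We first recall one round of TopoFilter. The graph $G$ joins two points if either is among the $k$ nearest neighbors of the other. For $i\in\{0,1\}$, let $Q_i$ be the largest component of the subgraph induced by the points with observed label $i$. A point of $Q_0\cup Q_1$ is kept if at least $\zeta k$ of its $k$ nearest neighbors *within $Q_0\cup Q_1$* share its label. Our results hold for every $\zeta\in(0,1]$. A point is *clean* if its observed label is its true label, and *corrupted* otherwise.

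The attack treats each class separately, with its mean placed at the origin. It uses the quantities
$$L=\log n,\qquad p=\frac{k}{2n},\qquad \rho=p^{1/d},\qquad \beta=\rho^2\sqrt d,\qquad \xi(x)=\frac{\|x\|^2-d}{\sqrt d}.$$
Informally, $\rho$ is the length of a KNN edge in one coordinate, and $\beta$ controls how much $\xi$ drops from a point to its neighbors. Let $\tau$ be the rate of random noise.

> **Algorithm 1: the attack on one class**
>
> 1. Let $J=\lceil2/\tau\rceil$. Divide $\mathbb R^d$ into $J$ slabs of equal Gaussian mass by hyperplanes $x_1=\text{const}$, called *walls*.
> 2. Let $V$ be the region within distance $h=2(32\rho+L^{-1/2})\sqrt{\log k}$ of a wall.
> 3. Let $Z=\{x:|\xi(x)|\ge\min(\beta,L^{1/4})/192\}$.
> 4. Let $W_0=V$ if $\beta\le1$, $W_0=V\cap Z$ if $1<\beta<L^{1/4}$, and $W_0=Z$ otherwise.
> 5. Let $W$ consist of the sample points in $W_0$, together with every sample point that is separated by a wall from one of its $k$ nearest neighbors lying outside $W_0$.
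> 6. Give every point of $W$ the wrong label.

### 2.1 Theoretical Guarantee of the Attack

**Notations.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Let $B_z$ be the closed ball centered at $z$ with $\gamma(B_z)=p$, and let $r(z)$ be its radius. On any finite point set, the graph $H$ joins $y$ and $z$ if $y\in B_z$ or $z\in B_y$. "With high probability" (whp) means with probability tending to one as $n\to\infty$. The dimension may depend on $n$.

**Assumptions.** Theorems 1 and 2 use the following model.

**G1:** Class $i\in\{0,1\}$ consists of $n$ independent points from $N(\mu_i,I_d)$, where $\|\mu_0-\mu_1\|\ge20\sqrt{d+\log n}$.

**G2:** Each label is flipped independently with a fixed probability $\tau\in(0,1/2)$.

**G3:** $k=\lceil\log^qn\rceil$ for a fixed $q>1$.

G3 is the lower end of the range of $k$ analyzed in [1]. Truncating each Gaussian at radius $4\sqrt{d+\log n}$ changes the sample with probability $o(1)$. The truncated model satisfies assumptions A1–A4 of [1]: compact support, continuous class probabilities, connected decision regions, and noise rates below $1/2$.

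**Theorem 1 (Inversion).** *Assume G1–G3. There is $C=C(q,\tau)$ such that, for every sequence of dimensions $d\ge1$, the following hold whp.*

1. *Without the attack, TopoFilter keeps no corrupted point and all but $o(n)$ of the clean points.*
2. *Algorithm 1, applied to both classes, changes at most $C\lambda n$ labels. Afterwards, TopoFilter keeps no clean point and all but $o(n)$ of the corrupted points.*

The set $W$ does not depend on the random flips. The next theorem allows an adversary who sees everything. Let $d_*$ be the least integer with $d_*\log d_*\ge4\log n$.

**Theorem 2 (Optimality).** *Assume G1–G3 and $d=d_*$. For every $\varepsilon>0$ there is $c=c(q,\tau,\varepsilon)>0$ such that the following holds whp. After any change of at most $c\lambda n$ labels, TopoFilter keeps no corrupted point and at least a fraction $1-\varepsilon$ of the clean points.*

**Sketch of Proof.** Both theorems reduce to three lemmas about one Gaussian cluster, with $k$ as in G3. Appendix A contains the full proofs. The first lemma gives a giant component to both the clean and the corrupted points.

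**Lemma 1 (Connectivity).** *Fix $\tau_0>0$ and let $\tau_0n\le M\le n$. For every sequence of dimensions, the graph $H$ on $M$ independent points from $\gamma$ has a component of size $M-o(n)$ whp.*

The second bounds the cost of the attack. Walls cost a fraction of about $\rho\sqrt{\log k}$. When $\beta>1$, almost every edge has an endpoint in $Z$, which reduces this cost. The resulting bound peaks at $\beta\asymp1$, where $\rho\sqrt{\log k}\asymp\lambda$.

**Lemma 2 (Shattering).** *For $n$ independent points from $\gamma$ and every sequence of dimensions, whp $|W|\le C(q,\tau)\lambda n$ and every component of $G-W$ has at most $(1/J+o(1))n$ vertices.*

The third rules out cheaper cuts at $d=d_*$. We prove an isoperimetric inequality for $\gamma$, and transfer it to the sample by encoding each cut with a few sample points.

**Lemma 3 (Expansion).** *Let $d=d_*$ and $n/2\le M\le n$. For every $\varepsilon>0$ there is $c>0$ such that whp $M$ independent points from $\gamma$ have the following property. If they are partitioned into $V_1,V_2,W'$, with $|V_1|,|V_2|\ge\varepsilon M$ and no edge of $H$ between $V_1$ and $V_2$, then $|W'|\ge c\lambda n$.*

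Our last theorem has no adversary. Following [1], the *minimum purity* of the output is the smallest posterior probability, over the kept points, that the observed label is correct.

**Theorem 3 (Spontaneous Inversion).** *Fix a symmetric noise rate $\tau\in(0,1/2)$. There is a distribution satisfying A1–A4 of [1], with features uniform on a compact connected planar set and Lipschitz class probabilities, that has the following property. For every sequence $k$ with $\log^2n\le k\le n/\log^3n$, the minimum purity of TopoFilter on $n$ independent samples is $0$ whp.*

Taking $k=\lceil\sqrt n\rceil$ contradicts part 1 of Theorem 1 in [1], which asserts a positive gain in minimum purity. The connectivity lemma of that paper implicitly assumes that a small ball centered in the support has mass comparable to its volume. A1–A4 do not imply this.

**Remark on the cause.** The Gaussian problem itself is easy. Compute the two largest components of $G$ *before* looking at the labels, and keep the points that carry the majority label of their component. By Lemma 1, this tolerates $(1/2-\tau-\varepsilon)n$ flips in every dimension. TopoFilter is fragile because it lets the labels decide which edges are present.

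## 3 Conclusion

On well-separated isotropic Gaussian clusters with $k=\lceil\log^qn\rceil$, the largest fraction of adversarial flips that TopoFilter tolerates in any dimension is $\Theta(\lambda)$, which tends to zero. Since $\lambda$ decays slowly, this limits what can be guaranteed asymptotically and is not a numerical prediction for a given dataset. We have not treated polynomially large $k$. We have also not treated features normalized to a sphere, where the norm-based part of the attack is unavailable.

## A Proofs of Inversion and Optimality

Throughout, $n$ is large. Constants $c,C>0$ may change between lines and may depend on the fixed parameters. A quantity is *negligible* if it is $o(n^{-a})$ for every $a$. In particular, $e^{-ck}$ is negligible. We use four elementary facts.

**(F1)** Among $n$ points from $\gamma$, outside an event of negligible probability, each $B_x$ contains at most $k$ other points, and the concentric ball of mass $4p$ contains at least $k$. This follows from Chernoff's bound. In particular, $H\subseteq G$.

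**(F2)** For $R,s,t>0$,
$$\gamma\{x:\|x\|\le R,\ \gamma(B(x,s))\le t\}\le t(1+4R/s)^d.$$
Indeed, $B(0,R)$ is covered by at most $(1+4R/s)^d$ balls of radius $s/2$. Any of them that contains such an $x$ has mass at most $t$.

**(F3)** The standard chi-square bounds are $P(\chi^2_\nu\le s)\le(es/\nu)^{\nu/2}$ and $P(\chi^2_\nu\le\nu-s)\le e^{-s^2/(4\nu)}$. Also $E_\gamma\,\xi^2=2$.

**(F4)** Fix $x$, draw $y\sim\gamma$, and condition on $\|y-x\|=u$. Put $\kappa=u\|x\|$, and let $t$ be the cosine of the angle between $y-x$ and $-x$. For $d>3$, the density of $t$ is proportional to $e^{\kappa t}(1-t^2)^{(d-3)/2}$, and
$$\xi(x)-\xi(y)=(2\kappa t-u^2)/\sqrt d.$$

### A.1 Proof of Lemma 1

By passing to subsequences, we may assume that $d$ is constant or that $d\to\infty$.

Suppose $d$ is constant. Then $r(z)\ge c\rho$ everywhere. Tile a fixed cube $[-R,R]^d$ by cubes of side $\Theta(\rho)$, small enough that points in the same or adjacent tiles are joined in $H$. There are $O(1/p)$ tiles, each of mass at least $cp$, so whp all are occupied. Since $R$ is arbitrary, the lemma follows.

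Now suppose $d\to\infty$. Fix an integer $j$ with $q(1-9/j)>1$. Let $H_m$ be the graph on the first $m$ points, let $K_m$ be its number of components, and put $m_0=\lceil M/2\rceil$.

*Step 1: there are few components.* We claim that, up to a negligible term,
$$EK_{m_0}\le Cn\min(1/k,\rho^{j/3}).\tag{1}$$
The first bound holds because all degrees are at least $ck$, except with negligible probability.

For the second, let $\Pi$ project onto the first $j$ coordinates, and put $D_x=\{y\in B_x:\|\Pi y\|<\|\Pi x\|\}$. If $x$ minimizes $\|\Pi x\|$ in its component, then $D_x$ contains no vertex. So it suffices to show that $\gamma(D_x)\ge cp$ outside a set of $x$ of mass $C\rho^{j/3}$.

Draw $x\sim\gamma$, and then draw $y$ from $\gamma$ conditioned on $B_x$. If $\|\Pi(y-x)\|>\|\Pi x\|$, then one of the following occurs:

- $\|\Pi x\|\le\rho^{1/3}$;
- $\|x\|>\rho^{-1/6}\sqrt d$;
- $\|x\|\le\rho^{-1/6}\sqrt d$ and $r(x)>\rho^{2/3}\sqrt d$;
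- $\sqrt d\,\|\Pi(y-x)\|/\|y-x\|>\rho^{-1/3}$.

Each has probability at most $C\rho^{j/3}$. For the first, the density of $\Pi x$ is bounded. For the second, use the $2j$-th moment. For the third, (F2) gives the bound $\min\{1,(5\rho^{1/6})^d\}\le(5\rho^{1/6})^{2j}$. For the fourth, the direction of $y-x$ is uniform, and we use the $j$-th moment.

By Markov's inequality, outside a set of $x$ of mass $C\rho^{j/3}$, we have $\|\Pi(y-x)\|\le\|\Pi x\|$ with conditional probability at least $1/2$. Condition further on $\|\Pi(y-x)\|$ and on the last $d-j$ coordinates of $y$. The direction of $\Pi(y-x)$ then has a density that increases with its inner product with $-\Pi x$. It therefore lies within $60^\circ$ of $-\Pi x$ with probability at least $c(j)$. When both events occur, $\|\Pi y\|<\|\Pi x\|$. This proves (1).

*Step 2: a new point rarely sees two components.* Let $\delta_m$ be the probability that $B_z$ meets two components of $H_m$, for an independent $z\sim\gamma$. Adding $z$ then lowers $K_m$. It raises $K_m$ only if $B_z$ contains no vertex, which has negligible probability for $m\ge m_0$. Hence $\sum_{m=m_0}^{M-2}\delta_m\le EK_{m_0}$, up to a negligible term. By (1), we can fix $m\in[m_0,M-2]$ such that, again up to a negligible term,
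$$\delta_m\le C\min(1/k,\rho^{j/3})\le Ck^{-(1-9/j)}\rho^3.\tag{2}$$

*Step 3: nearby balls overlap.* We claim that
$$\|z-z'\|\le c\rho^3\sqrt d/L\quad\Longrightarrow\quad\gamma(B_z\cap B_{z'})\ge p/4.\tag{3}$$
Let $\nu=d-2$, and let $F$ and $f$ be the distribution function and density of $\chi^2_\nu$. Define $s_0\le\nu$ by $F(s_0)=p/8$, and put $b=\nu-s_0+\sqrt\nu$. By (F3), $s_0\ge cd\rho^3$ and $b\le C\sqrt{dL}$.

On $[s_0-s_0/b,s_0]$ we have $f'(s)/f(s)=(\nu-2-s)/(2s)\le b/s_0$. So $f\ge f(s_0)/e$ on this interval, and
$$f(s_0)/F(s_0)\le eb/s_0\le C\rho^{-3}\sqrt{L/d}.$$
Since $F$ is log-concave, the same bound on $f/F$ holds to the right of $s_0$. Therefore
$$F(s-t)\ge F(s)/2\quad\text{whenever }F(s)\ge p/4\text{ and }0\le t\le c\rho^3\sqrt{d/L}.$$

Let $v$ be the projection of $y\sim\gamma$ onto a plane through $0,z,z'$. The event $y\in B_z$ has the form
$$\|y-v\|^2\le g(v):=a+2\langle z,v\rangle-\|v\|^2$$
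for some number $a$. Define $g'$ and $a'$ in the same way for $z'$. By symmetry, assume $a\le a'$.

Except with probability $n^{-2}$ we have $\|v\|\le2\sqrt L$, and then $g'(v)\ge g(v)-4\sqrt L\|z-z'\|$. Since $EF(g(v))=p$, we get
$$\gamma(B_z\cap B_{z'})=EF(\min(g,g'))\ge\tfrac12\,(p-p/4-n^{-2})\ge p/4.$$

*Step 4: joining two points.* Let $z,z'$ be the last two sample points. Put $N=\lceil CL\rho^{-3}\rceil$ and
$$z_i=z\cos\frac{i\pi}{2N}+z'\sin\frac{i\pi}{2N},\qquad0\le i\le N.$$
Each $z_i$ has law $\gamma$ and is independent of $H_m$. By (2) and the choice of $j$, we have $(N+1)\delta_m\to0$. So whp no $B_{z_i}$ meets two components of $H_m$.

Whp $\|z\|,\|z'\|\le2\sqrt d$, and then (3) applies to consecutive points. So whp every $B_{z_i}\cap B_{z_{i+1}}$ contains a vertex of $H_m$. Thus $z$ and $z'$ are connected in $H$ whp. By exchangeability, the expected fraction of connected pairs tends to one, which proves the lemma. ∎

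### A.2 Proof of Lemma 2

**Lemma 4 (Drift).** *Suppose $\beta>1$. With probability $1-O(L^{-1/3})$, all $k$ nearest neighbors $y$ of a given sample point $x$ satisfy $\xi(x)-\xi(y)\ge\min(\beta,L^{1/4})/96$.*

*Proof.* From $\beta>1$ we get $d\log d>4\log(1/p)$, so $d\ge L/\log L$. By Chebyshev's inequality, we may assume $|\xi(x)|\le L^{1/6}$. Write $w=\|y-x\|^2/d$. We may also assume that all $k$ neighbors satisfy
$$\rho^2/4\le w\le2-L^{1/4}/\sqrt d.\tag{4}$$
Indeed, by (F3), the lower bound fails for some sample point with probability at most $k(e/8)^{d/2}$. The upper bound holds for every $y$ whose coordinate along $x$ lies in $[L^{1/4},2L^{1/4}]$ and whose orthogonal part has squared norm at most $d$. These $y$ have mass at least $ce^{-2\sqrt L}\ge4p$, so (F1) applies.

Condition on $x$ and on all distances from $x$, and use (F4). The negative log-density of $t$ has second derivative at least $d-3$. Let $t_*$ be the mode. Comparing the density at $t_*-s-v$ and at $t_*-v$, for $v\ge0$, gives $P(t\le t_*-s)\le e^{-(d-3)s^2/2}$. So with probability at least $1-1/k$, all $k$ neighbors have $t\ge t_*-2\sqrt{\log k/(d-3)}$.

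The mode satisfies
$$2\kappa t_*=\sqrt{(d-3)^2+4\kappa^2}-(d-3)\ge\sqrt{d^2+4\kappa^2}-d,$$
where $\kappa^2=wd^2(1+\xi(x)/\sqrt d)$. Hence
$$\xi(x)-\xi(y)\ge\sqrt d\,\big(\sqrt{1+4w}-1-w\big)-4w|\xi(x)|-C\sqrt{w\log k}.$$
On $[0,2]$ we have $\sqrt{1+4w}-1-w\ge w(2-w)/6$. By (4), $\sqrt d\,(2-w)\ge L^{1/4}$, which dominates $|\xi(x)|$. Thus
$$\xi(x)-\xi(y)\ge\sqrt d\,w(2-w)/12-C\sqrt{w\log k}.$$
If $w\ge1$, this is at least $L^{1/4}/24$. If $w\le1$, then $dw\ge\sqrt d/4\gg\log k$, so it is at least $\sqrt d\,w/24\ge\beta/96$. ∎

We now prove Lemma 2. By construction, no edge of $G-W$ crosses a wall. Each slab holds $(1/J+o(1))n$ points whp, which gives the bound on the components.

Call the points of $W\setminus W_0$ *exceptional*. We show that $\gamma(W_0)\le C\lambda$, and that a given point is exceptional with probability $O(L^{-1/4})=o(\lambda)$. Chernoff's and Markov's inequalities then bound $|W|$.

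*Case $\beta\ge L^{1/4}$.* Chebyshev's inequality gives $\gamma(Z)\le CL^{-1/2}$. If $x\notin Z$ satisfies the conclusion of Lemma 4, then all its $k$ nearest neighbors lie in $Z$. So $x$ is not exceptional.

*Case $\beta<L^{1/4}$.* If $\rho>1/L$, then $d\ge L/(2\log L)$, and so $\rho=\beta^{1/2}d^{-1/4}\le C\beta^{1/2}(\log L/L)^{1/4}$. Whether or not $\rho>1/L$, it follows that
$$h\le C\lambda\max(1,\beta)^{1/2}=o(1).\tag{5}$$

Put $s=32\rho+L^{-1/2}$. The KNN radius of a given point is at most $s\sqrt d$, except with probability $O(L^{-1/4})$. To see this, apply (F1) and (F2) with $t=4p$:

- If $\rho\le1/L$, take $R=L^{1/4}\sqrt d$. The failure probability is at most $L^{-1/2}+4(5L^{-1/4})^d$, plus a negligible term.
- Otherwise take $R=2\sqrt d$. It is at most $e^{-d/2}+4(\rho+1/4)^d$, plus a negligible term, and $\rho=o(1)$ by (5).

The vector from the point to its $i$-th neighbor has a uniformly random direction. The first coordinate of a uniform unit vector exceeds $2\sqrt{\log k/d}$ in absolute value with probability at most $2k^{-2}$. So with probability $1-O(L^{-1/4})$, all $k$ neighbors satisfy $|y_1-x_1|\le h$. Any of these edges that crosses a wall then has both endpoints in $V$.

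If $\beta\le1$, such a point is not exceptional, and $\gamma(V)\le Ch\le C\lambda$.

If $\beta>1$, Lemma 4 also places one endpoint of each such edge in $Z$, so again the point is not exceptional. On $V$ the coordinate $x_1$ is bounded, so $E[\xi^2\mid x_1]\le C$. Hence $\gamma(V\cap Z)\le Ch/\beta^2\le C\lambda$ by (5). ∎

### A.3 Proof of Lemma 3

In this subsection $d=d_*$, so $\rho\sim d^{-1/4}$. The density $\varphi$ of $\xi$ under $\gamma$ converges uniformly to the $N(0,2)$ density. In particular, $\varphi\le1$, and $\varphi$ is bounded below on each fixed interval.

Let $r_0$ be the value of $r(z)$ when $\|z\|=\sqrt d$. For such $z$ and for $r\le\sqrt d$, the Gaussian density on $B(z,r)$ is $e^{-\Theta(d)}$. So $\gamma(B(z,r))^{1/d}\asymp r/\sqrt d$. Therefore $r_0\asymp d^{1/4}$ and $\Delta:=r_0^2/\sqrt d\asymp1$.

Let $\sigma$ be the uniform probability measure on the unit sphere. For a small absolute constant $c_0$, put
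$$\omega=c_0\rho\sqrt{\log k},\qquad p_0=pk^{-1/20}/\omega.$$
Note that $\omega\asymp\lambda$ and $\omega\ge k^{-1/4}$. Let $\theta$ be the angular radius of a cap of measure $p_0$. A cap of radius $\theta\le\pi/2$ has measure $(\sin\theta)^{d-1}$ up to a factor polynomial in $d$, so $\theta\sim\rho$.

Given a constant $A$, write $z\to y$ if
$$|\xi(z)|\le A,\qquad|\xi(y)-\xi(z)+\Delta|\le\omega,\qquad\angle(z,y)\le\theta.$$
Write $z\leftrightarrow y$ if $z\to y$ or $y\to z$.

**Lemma 5 (Product Neighborhoods).** *For every fixed $A$ and large $n$, $z\to y$ implies $y\in B_z$.*

*Proof.* The function $r(\cdot)$ is radial and 1-Lipschitz, so $r:=r(z)=r_0+O(A)$. Draw $Y$ from $\gamma$ conditioned on $B_z$.

Shrinking $B_z$ to radius $r-1$ multiplies volumes by at most $e^{-d/r}\le e^{-cd^{3/4}}$. It moves each point by at most $1$, which multiplies the density by at most $e^{C\sqrt d}$. So $u=\|Y-z\|$ lies in $[r-1,r]$ with probability at least $1/2$.

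Condition on such a $u$. In (F4) we have $\kappa/d\asymp\rho$, with absolute constants. Write $t=\kappa/d+s/\sqrt d$. The density of $s$ is proportional to $e^{-U(s)}$, where
$$U''(s)=\frac{d-3}{d}\cdot\frac{1+t^2}{(1-t^2)^2},\qquad U'(0)=O(\sqrt d\,\rho^3)=o(1).$$
Thus $U''\ge1/2$ everywhere, and $U''\le2$ for $|s|\le\sqrt d/8$. In the latter range, the density of $s$ is at least $ce^{-2s^2}$. Moreover,
$$\xi(Y)-\xi(z)=-\frac{u^2}{\sqrt d}-\frac{2u^2\xi(z)}{d}-\frac{2\kappa}{d}s=-\Delta+O_A(\rho)-\frac{2\kappa}{d}s.$$

The values $b$ with $|b-\xi(z)+\Delta|\le\omega$ correspond to $|s|\le Cc_0\sqrt{\log k}+O_A(1)$. For small $c_0$, the unconditional density of $\xi(Y)$ at each such $b$ is therefore at least $k^{-1/20}/\omega$.

This density equals $\varphi(b)\sigma_b/p$, where $\sigma_b$ is the normalized measure of the intersection of $B_z$ with the sphere $\{\xi=b\}$. Hence $\sigma_b\ge p_0$. The intersection is a cap centered at the direction of $z$, so its angular radius is at least $\theta$. ∎

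**Lemma 6 (Isoperimetry).** *For every $\varepsilon>0$ there are $A,c>0$ such that the following holds for large $n$. If $\gamma(S),\gamma(T)\ge\varepsilon$ and*
$$(\gamma\otimes\gamma)\{(z,y)\in S\times T:z\leftrightarrow y\}\le pk^{-2/5},$$
*then $\gamma(\mathbb R^d\setminus(S\cup T))\ge c\omega$.*

*Proof. Step 1: an inequality on the sphere.* Let $(u,v)$ be a uniform pair of unit vectors conditioned on $\angle(u,v)\le\theta$. We claim that for each $\eta\in(0,1/2)$ there is $c_1>0$ such that, for large $n$, all measurable subsets $P,Q$ of the sphere satisfy
$$\sigma(P)+\sigma(Q)-1+c_1\omega\,\mathbf 1\{\eta\le\sigma(P)\le1-\eta\}\le k^{1/20}\Pr(u\in P,v\in Q).\tag{6}$$
The probability is always at least $\sigma(P)+\sigma(Q)-1$. So it suffices to bound it below by $2c_1\omega k^{-1/20}$ when $\sigma(P)\in[\eta,1-\eta]$ and $\sigma(P)+\sigma(Q)\ge1-c_1\omega$.

The rearrangement inequality of [12] says that, among sets $P,P'$ of given measures, $\Pr(u\in P,v\in P')$ is largest for concentric caps. We apply it with $P'$ the complement of $Q$. Thus we may assume
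$$P=\{\sqrt d\,u_1\le s\},\qquad Q=\{\sqrt d\,v_1\ge s'\}.$$
The density of $\sqrt d\,u_1$ converges locally uniformly to the standard normal density. So $|s|\le C$ and $s'\le s+Cc_1\omega$, and the event $\sqrt d\,u_1\in[s-c_1\omega,s]$ has probability at least $cc_1\omega$. Here $c$ and $C$ depend only on $\eta$.

Given such a $u$, write $v=u\cos\psi+u'\sin\psi$. Here $u'$ is a uniform unit vector orthogonal to $u$, independent of $\psi$, and $\psi\in[\theta/2,\theta]$ with probability at least $1/2$. For such $\psi$ we have $1-\cos\psi=o(\omega)$, so $v\in Q$ whenever $\sqrt d\,u'_1\ge Cc_1\sqrt{\log k}$.

The density of $\sqrt d\,u_1'$ at $x$ is at least $ce^{-x^2}$ for $x^2\le d/4$. So for small $c_1$, the last event has probability at least $k^{-1/40}$. This proves (6).

*Step 2: comparing spheres.* Choose $A$ with $\gamma(|\xi|>A)\le\varepsilon/4$. If the lemma fails, then along a subsequence there are sets $S,T$ satisfying its hypotheses with $\gamma(\mathbb R^d\setminus(S\cup T))=o(\omega)$. By dividing $S\cap T$ equally between them, we may assume that they are disjoint and that each has mass at least $\varepsilon/2$.

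Let $S_a$ and $T_a$ be their sections on the sphere $\{\xi=a\}$, rescaled to the unit sphere. Put
$$\alpha(a)=\sigma(S_a),\qquad w(a)=1-\sigma(S_a)-\sigma(T_a).$$
For $|a|\le A$ and $b\in I_a:=[a-\Delta-\omega,\,a-\Delta+\omega]$, define
$$e(a,b)=\Pr(u\in S_a,v\in T_b)+\Pr(u\in T_a,v\in S_b),$$
$$\mathcal E(a,b)=w(a)+w(b)+k^{1/20}e(a,b).$$
Apply (6) to $(S_a,T_b)$ and to $(T_a,S_b)$. Taking the two inequalities separately, and then adding them, gives
$$|\alpha(a)-\alpha(b)|\le\mathcal E(a,b),\qquad c_1\omega\,\mathbf 1\{\eta\le\alpha(a)\le1-\eta\}\le\mathcal E(a,b).\tag{7}$$

The hypothesis of the lemma gives
$$p_0\int_{-A}^A\int_{I_a}\varphi(a)\varphi(b)\,e(a,b)\,db\,da\le2pk^{-2/5}.$$
So the function $g(a)=\omega^{-1}\int_{I_a}\mathcal E(a,b)\,db$ satisfies
$$\int_{-A}^Ag\le C\,\gamma(\mathbb R^d\setminus(S\cup T))+Ck^{-3/10}=o(\omega).\tag{8}$$

*Step 3: $\alpha$ is nearly $0$ or nearly $1$.* Let $a,a'\in[-A,A]$ with $|a-a'|\le\omega$. Then $I_a\cap I_{a'}$ has length at least $\omega$. Averaging the first part of (7) over this intersection gives $|\alpha(a)-\alpha(a')|\le g(a)+g(a')$.

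Divide $[-A,A]$ into equal intervals of length between $\omega/4$ and $\omega/2$. Let $\alpha_i$ and $g_i$ be the averages of $\alpha$ and $g$ on the $i$-th interval. Then $|\alpha_i-\alpha_{i+1}|\le g_i+g_{i+1}$, and the average of $|\alpha-\alpha_i|$ on that interval is at most $2g_i$. By (8), $\sum_ig_i=o(1)$. So $\alpha$ is within $o(1)$ of a constant in $L^1[-A,A]$.

By (8) and the second part of (7), the set $\{a\in[-A,A]:\eta\le\alpha(a)\le1-\eta\}$ has length $o(1)$ for every fixed $\eta$. The constant is therefore within $o(1)$ of $0$ or of $1$. Hence $S$ or $T$ has mass at most $\varepsilon/4+o(1)$, a contradiction. ∎

*Proof of Lemma 3.* Take $A$ from Lemma 6 with parameter $\varepsilon/2$. Put $t=pk^{-2/5}$ and $N(z)=\{y:z\leftrightarrow y\}$. For a finite set $D$, define
$$T_D=\mathbb R^d\setminus\bigcup_{z\in D}N(z),\qquad S_D=\{z:\gamma(N(z)\cap T_D)\le t\}.$$
By Fubini's theorem, the related pairs in $S_D\times T_D$ have measure at most $t$.

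There are $\exp(O(nk^{-3/5}\log k))$ subsets $D$ of the sample with $|D|\le1/t=2nk^{-3/5}$. Given the points of such a $D$, the remaining points are independent with law $\gamma$. We apply Hoeffding's inequality and a union bound. Whp, for all these $D$, the empirical and Gaussian measures of each of $S_D$, $T_D$ and $S_D\cup T_D$ differ by at most
$$Ck^{-3/10}\sqrt{\log k}=o(\omega).$$

Now take any partition $V_1,V_2,W'$ as in the lemma. Start with $D=\emptyset$. While some point of $V_1$ lies outside $S_D$, add it to $D$. Each step lowers $\gamma(T_D)$ by more than $t$, so the process stops with $|D|\le1/t$ and $V_1\subseteq S_D$.

Since $D\subseteq V_1$ and $H$ has no edge between $V_1$ and $V_2$, Lemma 5 gives $V_2\subseteq T_D$. Hence $\gamma(S_D),\gamma(T_D)\ge\varepsilon/2$. By Lemma 6, the complement of $S_D\cup T_D$ has mass at least $c\omega$. It therefore contains at least $c\omega M/2$ sample points, and all of them belong to $W'$. ∎

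### A.4 Proof of Theorems 1 and 2

Whp every point lies within $4\sqrt{d+L}$ of its class mean. Then all distances within a class are smaller than all distances between classes. So $G$ is the disjoint union of the KNN graphs of the two classes.

Each $Q_i$ therefore lies either in class $i$, where it is entirely clean, or in class $1-i$, where it is entirely corrupted. If $Q_0$ and $Q_1$ lie in different classes and each has more than $k$ points, then every vote is unanimous and the output is $Q_0\cup Q_1$. It remains to locate the $Q_i$.

Condition on which labels are randomly flipped. In each class, the flipped and unflipped points are independent Gaussian samples, whp of sizes $(\tau+o(1))n$ and $(1-\tau+o(1))n$. By Lemma 1 and (F1), each induces a subgraph of $G$ with a component that misses only $o(n)$ of its points. Since $\tau<1/2$, this proves part 1 of Theorem 1.

After the attack, every clean component lies in a component of $G-W$. By Lemma 2, it has at most $(\tau/2+o(1))n$ points. Each class still has a corrupted component of size at least $(\tau-o(1))n$, and it has $(\tau+o(1))n$ corrupted points in total. So $Q_i$ lies in class $1-i$ and misses only $o(n)$ of the corrupted points there. Lemma 2 also bounds the number of changed labels. This proves part 2.

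For Theorem 2, choose $0<\varepsilon'<\min(\varepsilon,1/4)$ with $(1-\varepsilon')(1-\tau)>\tau$. In one class, consider the $M\ge n/2$ points that the random noise did not flip. Let $W'$ be those among them that the adversary changes.

Suppose that every component of $H-W'$ had fewer than $(1-\varepsilon')M$ vertices. Since $|W'|=o(n)$, the components could be divided into two groups of at least $\varepsilon'M/2$ vertices each. For small $c$, this contradicts Lemma 3.

So each class has a clean component with at least $(1-\varepsilon')M$ points. This exceeds the number of corrupted points in the other class, so $Q_i$ lies in class $i$. Each class has at most $M+o(n)$ clean points, so at least a fraction $1-\varepsilon$ of them is kept. ∎

## B Proof of Spontaneous Inversion

**The distribution.** Let $K=\lceil20/\sqrt\tau\rceil$. The *body* is the rectangle $[0,3]\times[-1,0]$. A *gadget* of type $(a,b)$ has scale $s=2^{-a}$. It consists of a vertical rectangular corridor of height $3s$ and area $2^{-b}$, standing on the body and topped by a square room of side $Ks$. The corridor and the room are centered over an interval of length $5Ks$ that no other gadget uses.

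For each $a\ge a_0$ and each integer $b$ with $2a\le b\le2^{3a/4}$, take $a$ gadgets of type $(a,b)$. For large $a_0$ their intervals have total length less than $1/10$. Place them consecutively from the origin.

Let the features be uniform on the union $\Omega$ of the body and the gadgets. This set is compact and connected, and the gadgets carry less than one percent of its area. Let $P(y=1\mid x)$ equal $1$ for $x_1\le1$, equal $0$ for $x_1\ge2$, and be linear in between. Both decision regions are connected, so A1–A4 hold. Inside a gadget, the label $0$ is always wrong.

**The relevant scale.** Put $r^2=k\,\mathrm{area}(\Omega)/n$, so that a subset of $\Omega$ of area $r^2$ contains $k$ points on average. Choose $s=2^{-a}$ with $s\le r<2s$, and let $b=\lceil\log_2n\rceil$. The range of $k$ gives $2a\le b$ and $2^a\ge c\log^{3/2}n$. So for large $n$ there are $a$ gadgets of type $(a,b)$, and $a\to\infty$.

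Call such a gadget *bad* if its corridor contains exactly one sample point $v$, and $v$ has label $0$ and height in $[1.45s,1.55s]$. The expected number of points in a corridor is $\Theta(1)$, so each of these gadgets is bad with probability at least $c$. By the multinomial formula, the covariance of two such events tends to zero. By Chebyshev's inequality, some gadget is bad whp.

Since $k\ge\log^2n$, Chernoff's bound and a union bound over sample points and grid squares give the following whp.

1. Every axis-parallel square of side $s/50$ inside $\Omega$ contains both labels.
2. Any two sample points within distance $s/2$ are adjacent in $G$, since a disc of that radius has area at most $0.8r^2$.
3. Points in the body or in a room of scale $s$ have KNN radius at most $2.4s$, since a quarter disc of that radius has area at least $1.1r^2$. Points in a gadget of any scale $s'$ have KNN radius at most $(K+3)s'+2.4s$, by the same bound at their projections onto the body.
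4. In a bad gadget, every sample point within $1.6s$ of $v$ is adjacent to $v$. Indeed, this disc meets $\Omega$ only in the corridor and in two circular segments of depth between $0.05s$ and $0.15s$. Their total area is at most $r^2/2$.
5. Every disc of radius $Ks/4$ that is centered at a sample point and lies in a room contains more than $k$ points with label $0$.

**The output.** By facts 1 and 2, the points of each label in the body are connected through points of that label. They form a majority of that label, so they lie in the corresponding $Q_i$.

Fix a bad gadget. The label-$0$ points of its room are connected in the same way. Each segment in fact 4 contains a square of side $s/50$, so $v$ joins these points to the label-$0$ points of the body. Thus they all lie in $Q_0$.

The room is at distance $3s$ from the body, and at distance at least $2K(s+s')$ from any other gadget of scale $s'$. By fact 3, every edge leaving the room ends at $v$. Since $v$ has label $0$, no point of the room lies in $Q_1$.

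By fact 1, there is a label-$0$ point $x$ within distance $s$ of the center of the room. By fact 5, its $k$ nearest neighbors in $Q_0\cup Q_1$ lie in the room, so they all have label $0$. TopoFilter therefore keeps $x$. Since $P(y=0\mid x)=0$, the minimum purity is $0$. ∎
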